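# A Dichotomy for Shapley Value-Based Centrality in Finite-State Sphere-of-Influence Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value turns a measure of group influence in a network into a ranking of individual nodes. Polynomial-time algorithms are known for several such games and hardness results for a few others, but the boundary between them has been unknown. We determine it for all games defined by a fixed, deterministic, finite-state rule in which influence starts at coalition members and travels a bounded distance along shortest paths. Networks may be undirected or directed, and every node is a player. We give one algorithm, polynomial for each fixed rule, and prove that either it returns the exact Shapley value on every network or the problem is #P-hard. For monotone rules, a decidable identity separates the two cases, and on the tractable side the game has a marginal contribution net of polynomial size. In particular, the $k$-threshold game with $k\ge2$, which is solvable in linear time for one round of diffusion, is #P-hard for two rounds, even on undirected bipartite networks.

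## 1. Introduction

The importance of a node often depends on which other nodes act with it. Game-theoretic centrality accounts for this by assigning a value to every coalition of nodes and ranking the nodes by their Shapley values. The modeller is free to choose the game, but the definition of the Shapley value ranges over exponentially many coalitions.

Michalak, Aadithya, Szczepański, Ravindran, and Jennings (2013) showed that this cost can sometimes be avoided. They studied five games that measure the *sphere of influence* of a coalition $C$. Apart from the members themselves, these games count the nodes with a neighbour in $C$ ($g_1$), with $k$ neighbours in $C$ ($g_2$), within a given distance of $C$ ($g_3$), discounted by their distance from $C$ ($g_4$), or joined to $C$ by enough edge weight ($g_5$). They solved the first four exactly. They closed by calling for a general approach and warning that more complex games might be much harder.

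So which notions of influence have a tractable Shapley value? An example shows that the answer is delicate. Say that a node $v$ is influenced if it is a member or receives at least 10 units from its neighbours. A neighbour sends 5 units if it is a member, or if it is adjacent to at least two members at distance two from $v$. A non-member neighbour adjacent to exactly one such member sends $j$ units. We will see that the Shapley value is #P-hard for $j=0$ and polynomial for $j=1$.

We classify all games given by an *influence rule*. In such a game, each node earns a payoff determined by messages that travel towards it, along shortest paths, from within a fixed radius. There are finitely many messages, and each node combines those it receives by an order-independent finite-state computation. A non-member that receives nothing sends nothing. Thresholds, inhibition, parity and several interacting signals are all allowed. Games $g_1$ and $g_2$ are of this kind, as are $g_3$ to $g_5$ once their radii and integer parameters are bounded.

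Our results are as follows (see also Table 1).

- **A dichotomy (Theorem 1).** For every fixed influence rule, either Algorithm 1 computes the Shapley value on all networks in polynomial time, or the problem is #P-hard. Thus one network on which the algorithm errs is a proof of hardness.
- **An explicit criterion (Theorem 2).** For a monotone rule, the boundary is whether synergy disappears under repetition. The condition is that many copies of a branch of the network deliver the same signal whether its members act together or one at a time. It is decidable. If it holds, the game has a marginal contribution net of polynomial size. If it fails, the Shapley value is #P-hard.
- **Ordinary diffusion (Corollaries 1 and 2).** The criterion gives hardness for two rounds of threshold diffusion on undirected networks. On directed networks it also classifies monotone rules whose messages follow all walks of bounded length.

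| Game | Networks | Shapley value |
|---|---|---|
| Any fixed influence rule | undirected or directed | polynomial or #P-hard |
| Monotone rule satisfying (11) | undirected or directed | polynomial |
| Any other monotone rule | undirected or directed | #P-hard |
| Two rounds of threshold $k\ge2$ | undirected bipartite | #P-hard |
| $r\ge2$ rounds of threshold $k\ge2$ | directed | #P-hard |

Table 1: Summary of the results.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and Section 5 proves the dichotomy. Section 6 treats monotone rules, and Section 7 concludes.

## 2. Related Literature

Game $g_1$ is due to Suri and Narahari (2008). Besides the algorithms of Michalak et al. (2013), exact methods are known for betweenness games (Szczepański, Michalak, & Rahwan, 2012). The closest positive result is the framework of Tarkowski, Szczepański, Michalak, Harrenstein, and Wooldridge (2018), which gives general sufficient conditions for polynomial computation. Another sufficient condition is a small *marginal contribution net*, or MC-net, that is, a weighted sum of conjunctions of literals (Ieong & Shoham, 2005). Michalak et al. noted the resemblance between their games and MC-nets. Theorem 2 shows that, unless FP = #P, MC-nets account for every tractable monotone rule in our class.

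Hardness is known for particular models. Molinero, Riquelme, and Serna (2012) proved it for voting games based on threshold diffusion. Shen, Gilad, and Roy (2026) studied the independent cascade model of Kempe, Kleinberg, and Tardos (2003) on directed networks, with a designated set of seeds as the players. They showed that one step is polynomial and two steps are #P-hard. Their model is random and lies outside our class. Chen and Teng (2017) gave approximation algorithms for Shapley centrality under random diffusion.

Classifications of whole families exist in database theory, both for query probability (Dalvi & Suciu, 2012) and for the Shapley value of tuples (Livshits, Bertossi, Kimelfeld, & Sebag, 2021). Reductions from counting to the Shapley value in that setting typically use facts that are not players (Bienvenu, Figueira, & Lafourcade, 2024). In our setting, every node added by a reduction is a player and also earns a payoff of its own. These payoffs can cancel one another, and controlling them is the main difficulty.

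We borrow several tools: Owen's (1972) integral formula, the structure of finite monoid algebras (Steinberg, 2016), and interpolation (Valiant, 1979). The use of formal combinations of glued graphs and their idempotents follows Freedman, Lovász, and Schrijver (2007). Proposition 4 is a two-spin hardness argument in the manner of Dyer and Greenhill (2000) and Bulatov and Grohe (2005).

## 3. Preliminaries and Notation

### 3.1 The Shapley Value

For a function $g$ on coalitions, $SV_i(g)$ is the average marginal contribution of player $i$ over all orders of the players. We do not require $g(\emptyset)=0$. Write $x_u=1$ if $u\in C$ and $x_u=0$ otherwise.

Throughout, $\mathbb E$ refers to a random coalition containing each node independently with probability $p$, and $q=1-p$. Expectations are polynomials in the indeterminate $p$. The *profile* of $i$ is $\delta_i(g)=\mathbb E[g(C\cup\{i\})-g(C\setminus\{i\})]$. By Owen (1972),

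$$SV_i(g)=\int_0^1\delta_i(g)\,dp,\qquad \frac{d}{dp}\mathbb E[g]=\sum_i\delta_i(g).\tag{1}$$

A *product term* is a game $c\prod_u g_u(x_u)$. Its profile is

$$c\,\big(g_i(1)-g_i(0)\big)\prod_{u\ne i}\big(q\,g_u(0)+p\,g_u(1)\big),\tag{2}$$

so its Shapley value takes polynomial time to compute. A sum of product terms with $\{0,1\}$-valued $g_u$ is an MC-net. Hardness refers to polynomial-time Turing reductions.

### 3.2 Influence Rules

Networks are finite simple graphs, either all undirected or all directed. Nodes and edges carry labels from fixed finite sets, which may be singletons. Each edge label $e$ has a positive integer length $\ell(e)$. Given a *target* $v$, a node $u$ *feeds* $w$ if an edge labelled $e$ leads from $u$ to $w$ and $\mathrm{dist}(u,v)=\ell(e)+\mathrm{dist}(w,v)<\infty$.

**Definition 1.** An *influence rule* consists of:

- a radius $r$ and finite commutative monoids $M_0,\dots,M_r$, with identity elements written $\mathbf 1$;
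- for each edge label $e$, node label $\lambda$ and $0\le d\le r-\ell(e)$, a *message map* $\mu_{d,e,\lambda}:\{0,1\}\times M_{d+\ell(e)}\to M_d$ with $\mu_{d,e,\lambda}(0,\mathbf 1)=\mathbf 1$;
- for each node label $\lambda$, a *payoff map* $\pi_\lambda:\{0,1\}\times M_0\to\mathbb Q$ with $\pi_\lambda(0,\mathbf 1)=0$.

A node $w$ at distance $d\le r$ from the target $v$ has the *aggregate*

$$m_w=\prod_{u\text{ feeds }w,\ \mathrm{dist}(u,v)\le r}\mu_{d,e(u,w),\lambda(u)}(x_u,m_u)\in M_d.$$

The payoff of $v$ is $f_v(C)=\pi_{\lambda(v)}(x_v,m_v)$, and the game is $\nu_G(C)=\sum_{v\in V(G)}f_v(C)$.

The rule is fixed and the network is the input. We put $M_d=\{\mathbf 1\}$ for $r<d\le\infty$.

For $g_1$, $g_2$ and $g_5$, take $r=1$, unit lengths and capped addition, with weights and thresholds as labels. For $g_3$, and for $g_4$ cut off at radius $r$, let a member send its distance to the target and combine messages by taking the minimum.

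### 3.3 Gadgets and Characters

A *gadget* is a network with an unlabelled root that is reachable from every node, such that, with the root as target:

- along every edge, one endpoint feeds the other; and
- a node that feeds the root feeds nothing else.

The *depth* of a node is its distance to the root. A *leaf* is a non-root node without feeders. Rooted trees are gadgets.

Let $m_d(I,C)\in M_d$ be the aggregate of the root of $I$ when the root is placed at distance $d$ from a target. Here $C$ is a set of non-root nodes. Deleting a non-member leaf does not change this aggregate. We may assume that every element of $M_d$ equals $m_d(T,C)$ for some rooted tree $T$ and some $C$, since these elements form submonoids closed under the message maps.

To *attach* $I$ at a node $a$ of $G$, identify the root with $a$. Every path between the two parts passes through $a$, which gives the following fact.

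> **(A)** For a target $v\in V(G)$, attaching $I$ at $a$ has exactly the effect of multiplying $m_a$ by $m_{\mathrm{dist}(a,v)}(I,C)$.

A *character* of $M_d$ is a multiplicative map $\chi:M_d\to\mathbb C$ with $\chi(\mathbf 1)=1$. Its values are zero or roots of unity. Fix a number field $F$ containing all these values, and let $N=\max_d|M_d|$. Functions on $M_d$ extend linearly to the algebra $F[M_d]$ of formal linear combinations.

This algebra is a product of local algebras, one for each character. We use three standard consequences, which also hold over extensions of $F$:

- There are idempotents $\varepsilon_\chi$ summing to $\mathbf 1$, with $\psi(\varepsilon_\chi)=1$ for $\psi=\chi$ and $0$ otherwise.
- An idempotent is determined by its character values.
- A product of $N$ elements, on each of which all characters vanish, is zero.

For the trivial character, $\varepsilon_{\rm triv}$ is the average over the minimal ideal of $M_d$, which is a group. Hence $m\varepsilon_{\rm triv}=\varepsilon_{\rm triv}$ for all $m\in M_d$.

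Write $\chi(I,C)=\chi(m_d(I,C))$. We call $\chi$ *simple* if

$$\chi(T,C)=\prod_{y\in C}\chi(T,\{y\})\quad\text{for all rooted trees }T\text{ and all }C.\tag{3}$$

Products of simple characters are simple.

**Proposition 1.** *A character $\chi$ of $M_d$ is simple if and only if, for each message map $\mu$ into $M_d$, there are a constant $\gamma$ and a simple character $\psi$ such that $\chi(\mu(x,m))=\gamma^x\psi(m)$, where $0^0=1$. A simple character satisfies (3) on all gadgets.*

*Proof.* Let $\chi$ be simple, and put $\gamma=\chi(\mu(1,\mathbf 1))$ and $\psi(m)=\chi(\mu(0,m))$. Join the root of a tree $T$ to a new root, using the labels of $\mu$. With $d'=d+\ell(e)$, equation (3) for the new tree reads

$$\chi\big(\mu(x,m_{d'}(T,C))\big)=\gamma^x\prod_{y\in C}\psi\big(m_{d'}(T,\{y\})\big).$$

The case $x=0$ shows that the product equals $\psi(m_{d'}(T,C))$. Joining two trees at their roots then shows that $\psi$ is multiplicative. So $\psi$ is a simple character. The converse follows by multiplying over the feeders of the root.

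For the last claim, unfold a gadget into the tree of its paths to the root, giving each copy of a node the membership of the original. This preserves the aggregate. Hence $\chi(I,C)=\prod_{y\in C}c_y$ for some constants $c_y$, which are identified by taking $C=\{y\}$. ∎

In particular, simplicity is decidable by downward recursion on $d$.

## 4. An Algorithm for All Influence Rules

The algorithm discards, at every node, the part of the aggregate that belongs to non-simple characters.

For $z\in M_{\mathrm{dist}(a,v)}$, let $f_v[z\text{ at }a]$ be the payoff of $v$ when $m_a$ is multiplied by $z$ before it is used. Extend this linearly to $z$ in the algebra, and multilinearly to insertions at several nodes. In each algebra let $\varepsilon^\circ=\sum_{\chi\text{ simple}}\varepsilon_\chi$. The *truncated game* is

$$\nu_G^\circ=\sum_v f_v[\varepsilon^\circ\text{ at every node}].$$

If all characters are simple, then $\nu^\circ_G=\nu_G$.

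We expand each summand into terms consisting of a constant times $\prod_u h_u(x_u,m_u)$. Call $h_u$ *plain* if it has the form $g(x)\psi(m)$ with $\psi$ simple. Let $s_w=\mu(x_w,m_w)$ be the message that $u$ receives from its feeder $w$. For a plain factor,

$$h_u\Big(x_u,\varepsilon^\circ\prod_w s_w\Big)=g(x_u)\prod_w\psi(s_w).\tag{4}$$

For an arbitrary factor, write $s_w=\chi(s_w)+(s_w-\chi(s_w))$ and multiply out $\varepsilon_\chi\prod_w s_w$. All characters vanish on $\varepsilon_\chi(s_w-\chi(s_w))$, so products containing $N$ such differences disappear. With square brackets denoting indicators, we obtain

$$h_u\Big(x_u,\varepsilon^\circ\prod_w s_w\Big)=\sum_{b,\chi,S,\sigma}h_u\Big(b,\varepsilon_\chi\prod_{w\in S}(\sigma_w-\chi(\sigma_w))\Big)[x_u=b]\prod_{w\in S}[s_w=\sigma_w]\prod_{w\notin S}\chi(s_w).\tag{5}$$

Here $b\in\{0,1\}$, $\chi$ is simple, $S$ is a set of fewer than $N$ feeders, and $\sigma$ assigns a message to each node of $S$.

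---

**Algorithm 1:** Computing the Shapley value of the truncated game

**Input:** A network $G$. **Output:** $SV_i(\nu^\circ_G)$ for all nodes $i$.

1. For each target $v$:
   1. Start with one term, in which $h_v=\pi_{\lambda(v)}$ and all other factors are $1$.
   2. Visit the nodes $u$ within distance $r$, nearest first. In every term, replace $h_u$ by (4) if it is plain and by (5) otherwise. Absorb each factor involving $s_w$ into $h_w$.
   3. Compute the Shapley values of the resulting product terms by (1) and (2).
2. Return the sums over all targets and terms.

---

**Proposition 2.** *For a fixed rule, Algorithm 1 expresses $\nu_G^\circ$ as a sum of product terms and computes its Shapley value in polynomial time. If all characters are $\{0,1\}$-valued, this sum is an MC-net.*

*Proof.* When $u$ is visited, every node that it feeds has already been visited. So only $h_u$ depends on the element inserted at $u$, and the replacement is valid. Afterwards the factor of $u$ depends only on $x_u$.

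By Proposition 1, absorbing $\psi(s_w)$ or $\chi(s_w)$ keeps a plain factor plain. Thus (4) creates no non-plain factors, and (5) creates fewer than $N$, all farther from $v$. Each final term therefore results from at most $1+N+\dots+N^r$ uses of (5), and each use has $O(|V|^N)$ summands.

Finally, the factor left at $u$ is either an indicator or a product of expressions $\gamma^{x_u}$ in which $\gamma$ is a character value. This gives the last claim. ∎

## 5. Hardness When the Algorithm Fails

For a character $\chi$ and a gadget $I$, define the polynomial

$$Z_\chi(I)=\mathbb E[\chi(I,C)]\in F[p].$$

It equals $1$ at $p=0$. We first show that $Z_\chi$ is hard to compute whenever $\chi$ is not simple. We then show that, if truncation changes any profile, such a polynomial can be recovered from Shapley values.

### 5.1 Twin Leaves

Two leaves are *twins* if they have the same label and feed the same nodes through equally labelled edges. The next proposition shows that twins reveal every failure of simplicity, even after we average over all other nodes.

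**Proposition 3.** *Let $\chi$ be non-simple. There is a gadget with two twin leaves, not feeding the root, such that*

$$W_1\neq0,\qquad W_0W_2\ne W_1^2,\tag{6}$$

*where $W_j$ is the expectation of $\chi$ given that exactly $j$ of the twins are members. Moreover, $Z_\chi\ne Z_\psi$ for every simple character $\psi$ of any $M_d$.*

*Proof.* Take any gadget $H$ with a leaf $y$. Let $H_t$ have $t$ twins in place of $y$, and put $s_t=Z_\chi(H_t)\neq 0$ and $\rho_t=s_{t+1}/s_t$.

*Case 1: for some $H$ and $y$, the sequence $\rho_t$ is not eventually constant.* Then some $t$ satisfies both $\rho_t\ne q$ and $\rho_{t+1}\ne\rho_t$. For two of the twins in $H_{t+2}$ we have

$$s_t=W_0,\qquad s_{t+1}=qW_0+pW_1,\qquad s_{t+2}=q^2W_0+2pqW_1+p^2W_2.$$

Hence $pW_1=s_{t+1}-qs_t\ne0$ and $p^2(W_0W_2-W_1^2)=s_ts_{t+2}-s_{t+1}^2\neq0$. The leaf $y$ does not feed the root, as otherwise $s_t$ would be geometric. By Proposition 1, $Z_\psi(H_t)$ is geometric for simple $\psi$, so $Z_\chi\neq Z_\psi$.

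*Case 2: the sequence is always eventually constant.* We show that $\chi$ would then be simple.

Fix $H$ and $y$. Let $W=(W_j)_{j\ge0}$ list the expectations of $\chi$ given that exactly $j$ twins are members; non-member twins have no effect. This sequence is eventually periodic because the monoids are finite. Its shifts therefore span a finite-dimensional space over $F(p)$, on which the eigenvalues of the shift operator $\sigma$ are zero or roots of unity. In particular $\tau=q+p\sigma$ is invertible on this space. Also $s_t=(\tau^tW)_0$.

Suppose $\rho_t=\rho$ for $t\ge t_0$, and let $W^*=(\tau-\rho)\tau^{t_0}W$. Then $(\tau^tW^*)_0=0$ for all $t$. Since $\sigma$ is a polynomial in $\tau$, we get $W^*=0$, and so $\tau W=\rho W$. Thus $W_1/W_0$ is an eigenvalue of $\sigma$ and does not depend on $p$. Setting $p=0$ shows that it is $\chi(H,\{y\})$. Consequently,

$$Z_\chi(H)=\big(q+p\,\chi(H,\{y\})\big)Z_\chi(H-y).$$

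Removing leaves one at a time, we find that $\chi(I,C)$ and $\chi'(I,C)=\prod_{y\in C}\chi(I,\{y\})$ have the same expectation on every gadget $I$.

It remains to pass from expectations to values. Both functions multiply over the branches at the root, so consider a tree $T$ whose root has a single feeder $u$. List the other non-root nodes by non-increasing depth, and let $B_j$ consist of the first $j$. Let $\mathcal I_j$ be the set of gadgets that contain $B_j$, with the same labels, depths and edges from feeders as in $T$, and in which no node of $B_j$ feeds the root.

We claim that on every $I\in\mathcal I_j$, the functions $\chi$ and $\chi'$ have equal expectations given any value of $C\cap B_j$. The case $j=0$ has been proved. Let $B_{j+1}=B_j\cup\{y\}$ and $I\in\mathcal I_{j+1}$, and fix $C\cap B_j$. Write $a_x$ and $a'_x$ for the two expectations on $I$, given also $x_y=x$. Glue $t$ copies of $I$ along the root and $B_{j+1}$. The result lies in $\mathcal I_j$, and both functions multiply over the copies. By induction,

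$$qa_0^t+pa_1^t=q(a_0')^t+p(a_1')^t\qquad\text{for all }t\ge0.$$

Distinct geometric sequences are linearly independent, and $p$, $q$, $1$ are distinct nonzero elements of $F(p)$. Hence $a_0=a_0'$ and $a_1=a_1'$, proving the claim.

Apply the claim to $T$ with every node except $u$ fixed. It equates two expressions $qc_0+pc_1$ with constant $c_0,c_1$. So $\chi=\chi'$ on $T$, and $\chi$ is simple. ∎

### 5.2 Counting Independent Sets

**Proposition 4.** *If $\chi$ is non-simple, computing the polynomial $Z_\chi(I)$ from a gadget $I$ is #P-hard.*

*Proof.* Take the gadget $H$ and twins $y,y'$ from Proposition 3. Put

$$b=\frac{W_1}{W_0},\qquad h=\frac{qW_1+pW_2}{qW_0+pW_1},\qquad \beta=\frac{W_0W_2}{W_1^2}.$$

If $b$ and $h$ were both constant, then setting $p=0$ would give $h=b$, and hence $W_0W_2=W_1^2$. Let $\xi$ be a non-constant one of the two. Fix a rational $p\in(0,1)$ at which these denominators are nonzero, $\beta\ne1$, and $\xi$ is neither zero nor a root of unity. Only finitely many $p$ are excluded, since $F$ contains finitely many roots of unity.

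Let $\Gamma$ be a graph without isolated vertices. Create a leaf for each vertex. For each edge add a copy of $H$, identifying $y$ and $y'$ with its endpoints. At each vertex $u$ add $k_u$ further copies, identifying only $y$ with $u$; use copies of $H-y'$ if $\xi=b$ and of $H$ if $\xi=h$. Identify all roots. Up to a known nonzero factor, $Z_\chi$ of this gadget is

$$Q_\beta(\Gamma,z)=\sum_{S\subseteq V(\Gamma)}\beta^{|E(S)|}\prod_{u\in S}z_u,\qquad z_u=\frac pq\,b^{\deg u}\xi^{k_u},$$

where $E(S)$ is the set of edges inside $S$.

Replace $\xi^{k_u}$ by a monomial of polynomial degree in a fixed number of variables. We can evaluate the resulting polynomial whenever each variable is a power of $\xi$. These powers are distinct, so we can interpolate it. Substituting constants, among them $q/p$ and $1/b$, gives $Q_\beta(\Gamma,z)$ whenever each $z_u$ is a product of polynomially many numbers from a fixed finite subset of $F$.

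Now subdivide each edge by a vertex of weight $c$. Summing over this vertex gives the edge weights $1+c$, $1+c\beta$ and $1+c\beta^2$, according to the number of endpoints in $S$. If the first two are nonzero, then up to vertex weights and a known factor this replaces $\beta$ by

$$\frac{(1+c)(1+c\beta^2)}{(1+c\beta)^2}.$$

If $\beta=-1$, the choice $c=2$ replaces it by $9$. If $\beta\notin\{0,1,-1\}$, the choice $c=-\beta^{-2}$ replaces it by $0$. So we can always compute $Q_0(\Gamma,1)$, the number of independent sets of $\Gamma$. This is #P-hard, being equivalent to counting the solutions of a monotone 2-CNF formula (Valiant, 1979). ∎

### 5.3 Realising the Truncation by Networks

Let $K=F(p)$. Let $\mathcal G$ be the commutative algebra of formal $K$-linear combinations of gadgets, where gadgets multiply by identifying their roots. Its unit $1$ is the bare root. The maps $A_d(I)=\mathbb E[m_d(I,C)]$ extend to homomorphisms $\mathcal G\to K[M_d]$, and $Z_\chi=\chi\circ A_d$.

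Let $\mathcal Z$ be the finite set of distinct maps $Z_\chi$. By Proposition 3, each comes only from simple characters or only from non-simple ones, and we call it simple or non-simple accordingly. For $X\subseteq\mathcal Z$, let $\varepsilon_X$ denote, in each $F[M_d]$, the sum of the $\varepsilon_\chi$ with $Z_\chi\in X$. Define the ideals

$$J=\bigcap_d\ker A_d,\qquad \mathfrak n=\bigcap_{Z\in\mathcal Z}\ker Z.$$

By Section 3.3, $\mathfrak n^N\subseteq J$.

Given a network $G$ and two of its nodes $a$ and $i$, possibly equal, let $D(I)$ be the profile of $i$ after $I$ is attached at $a$. Extend $D$ linearly to $\mathcal G$. It is a sum of contributions from all targets, including those inside $I$.

**Proposition 5.** *Every such map $D$ vanishes on $\mathfrak n^{2N}$. For each $X\subseteq\mathcal Z$ there is $\eta_X\in\mathcal G$, idempotent modulo $\mathfrak n^{2N}$, with $A_d(\eta_X)=\varepsilon_X$ for all $d$. For all $G$, $a$ and $i$, the targets inside $\eta_X$ contribute zero in total, and therefore*

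$$D(\eta_X)=\delta_i\Big(\sum_{v\in V(G)}f_v[\varepsilon_X\text{ at }a]\Big).\tag{7}$$

*Proof.* Let $\mathrm{In}(I;I')$ be the contribution to $D(II')$ of the non-root targets in $I$, extended bilinearly. By (A), it vanishes for $I'\in J$. Splitting the targets gives

$$\mathrm{In}(I_1I_2;I')=\mathrm{In}(I_1;I_2I')+\mathrm{In}(I_2;I_1I').\tag{8}$$

So $\mathrm{In}$ also vanishes when its first argument is in $J^2$. The targets in $G$ contribute zero on $J$, again by (A). Hence $D$ vanishes on $J^2\supseteq\mathfrak n^{2N}$.

Distinct homomorphisms are linearly independent, so some $\eta\in\mathcal G$ has $Z(\eta)=[Z\in X]$ for all $Z\in\mathcal Z$. Then $\eta^2-\eta\in\mathfrak n$. Replacing $\eta$ by $3\eta^2-2\eta^3$ preserves these values and replaces $\eta^2-\eta$ by a multiple of its square. After finitely many steps, $\eta^2-\eta\in\mathfrak n^{2N}$. Now $A_d(\eta)$ is an idempotent with the character values of $\varepsilon_X$, so the two are equal.

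Finally, (8) gives

$$\mathrm{In}(\eta;\eta)=\mathrm{In}(\eta^2;\eta)=2\,\mathrm{In}(\eta;\eta^2)=2\,\mathrm{In}(\eta;\eta).$$

Thus $\mathrm{In}(\eta;\eta)=0$, and $\mathrm{In}(\eta;1)=\mathrm{In}(\eta^2;1)=2\,\mathrm{In}(\eta;\eta)=0$. Equation (7) follows from (A). ∎

### 5.4 Recovering a Character from Shapley Values

The Shapley value gives only the integral of $D$, so a reduction cannot use coefficients that depend on $p$. It must work in the subring $\mathcal G_0\subset\mathcal G$ of combinations with coefficients in $F$.

**Proposition 6.** *Suppose that $D(\eta_{\{Z\}})\neq0$ for some $G$, $a$, $i$ and some non-simple $Z$. Then the Shapley value of $i$ is #P-hard on the networks obtained by attaching a gadget to $G$ at $a$.*

*Proof.* Consider the pairs $(H,y)$ in which $y$ is a leaf of the gadget $H$, does not feed the root, and satisfies $Z(H)\ne Z(H-y)$. Such pairs exist by Proposition 3, and in all of them $y$ has depth at most $r$. Choose one in which $y$ is deepest.

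Let $S_t$ consist of $t$ copies of $H$ glued along the root and $y$. If $\alpha_x$ is the expectation of the character on $H$ given $x_y=x$, then

$$Z(S_t)=q\alpha_0^t+p\alpha_1^t,\qquad \alpha_0=Z(H-y)\neq0,\qquad\alpha_1\ne\alpha_0.\tag{9}$$

Write $H_0=H-y$ for the gadget with $y$ deleted, and define in $\mathcal G_0$

$$U=S_2-2HH_0+H_0^2,\qquad U'=(H-H_0)^2.$$

Direct calculation gives $Z(U)=p(\alpha_1-\alpha_0)^2\ne0$ and $Z(U')=pZ(U)$. The same calculation gives $Y(U')=pY(U)$ for every $Y\in\mathcal Z$.

*Step 1: removing the other characters.* For each $Y\ne Z$, choose a gadget $I$ with $Y(I)\neq Z(I)$, and write $Y(I)=\sum_{j\le k}c_jp^j$. The element

$$U^kI-\sum_j c_j(U')^jU^{k-j}\in\mathcal G_0$$

is killed by $Y$, whereas $Z$ maps it to $Z(U)^k(Z(I)-Y(I))\ne0$. Let $\zeta$ be the product of these elements, and put $\omega_0=\zeta^{2N}$.

Let $\mathfrak m=\ker Z$ and $\mathfrak p=\mathfrak m\cap\mathcal G_0$. Since $\zeta\mathfrak m\subseteq\mathfrak n$, we have $D(\omega_0\mathfrak m^{2N})=0$. On the other hand, $\eta_{\{Z\}}(\omega_0-Z(\omega_0))\in\mathfrak n$. Raising this to the power $2N$ shows that $\eta_{\{Z\}}$ is a multiple of $\omega_0$ modulo $\mathfrak n^{2N}$. So $D$ does not vanish on $\omega_0\mathcal G$, and hence not on $\omega_0\mathcal G_0$.

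Take the largest $j\geq0$ such that $D$ does not vanish on $\omega_0\mathfrak p^j$, where $\mathfrak p^0=\mathcal G_0$. We obtain $\omega\in\omega_0\mathcal G_0$ with $D(\omega)\ne0$ and $D(\omega\mathfrak p)=0$.

*Step 2: removing the targets inside the gadget.* We claim that

$$D(\omega I)=D(\omega)Z(I)\qquad\text{for all }I\in\mathcal G.\tag{10}$$

Equivalently, $D(\omega\mathfrak m)=0$. Suppose not, and take the largest $j\ge1$ such that $D$ does not vanish on $\omega\mathfrak m^j$. For some $\omega'\in\omega\mathfrak m^{j-1}$, the map $\Phi(I)=D(\omega'I)$ vanishes on $\mathfrak m^2$ and on $\mathfrak p$, but not on $\mathfrak m$.

Put $\partial=\Phi-\Phi(1)Z$. Vanishing on $\mathfrak m^2$ gives $\partial(II')=Z(I)\partial(I')+Z(I')\partial(I)$. Since $\partial$ vanishes on $\mathfrak p$, it induces an $F$-linear derivation from $Z(\mathcal G_0)$ to $K$. This extends to the field of fractions of $Z(\mathcal G_0)$, which is $K$ because $p=Z(U')/Z(U)$. So there is $c\in K$ such that

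$$\partial(I)=c\,\frac{d}{dp}Z(I)\qquad\text{for every gadget }I.$$

Here $c\neq0$, because $\Phi$ does not vanish on $\mathfrak m$.

Call a sequence *negligible* if, for large $t$, it is $t$ times a linear recurrent sequence. We show that $\partial(S_t)$ is negligible.

By Propositions 1 and 3, the map in $\mathcal Z$ that equals $1$ on all gadgets comes only from trivial characters. Write its element from Proposition 5 as $\sum_j k_jL_j$, where the $L_j$ are gadgets. Then $\sum_jk_j=1$. Let $S_t[L_j]$ be $S_t$ with $L_j$ attached at $y$. The added nodes are deeper than $y$ and do not feed the root. Removing them one leaf at a time, we get $Z(S_t[L_j])=Z(S_t)$ by the choice of $y$. As $\Phi$ vanishes on $\mathfrak p$,

$$\Phi(S_t)=\sum_jk_j\,\Phi(S_t[L_j]).$$

We divide the targets on the right into four groups.

- *Targets inside the $L_j$.* These contribute zero, by Proposition 5 applied at $y$.

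- *The target $y$.* Its aggregate is multiplied by $\varepsilon_{\rm triv}$, which absorbs every message. Its payoff is thus independent of $x_i$, and it contributes zero.

- *The other non-root targets of $S_t$.* By symmetry, these contribute $t$ times as much as those in the first copy of $H$. For a target in that copy, distances do not depend on $t\geq2$. Other copies with the same membership pattern send the same messages to $a$ and to $y$. The payoff therefore depends on the number of copies with each pattern only through powers in finite monoids. So it depends on the other copies only through a product of $t-1$ independent, identically distributed elements of a fixed finite commutative monoid. Its expectation is then linear recurrent in $t$, and this group's contribution is negligible.

- *Targets in $G$ and in $\omega'$.* The element $\omega'$ is a multiple of $\zeta^N\cdot\zeta^N$, and each of these targets lies outside at least one of the two factors. By (A), their contribution to $\Phi(I)$ is a fixed linear function of the elements $A_d(\zeta^N)A_d(I)$, and for $I=1$ it equals $\Phi(1)$. Moreover, $A_d(\zeta^N)\varepsilon_\chi=0$ unless $Z_\chi=Z$. Conditioning on the members among $y$ and $L_j$ writes $A_d(S_t[L_j])$ as a fixed linear combination of powers $z^t$, with $z\in K[M_d]$. For large $t$,
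$$\varepsilon_\chi z^t=\chi(z)^t\varepsilon_\chi+\sum_{1\le k<N}\binom tk\chi(z)^{t-k}\varepsilon_\chi(z-\chi(z))^k,$$
and the sum is negligible in each coordinate. Hence, when $Z_\chi=Z$, the element $\varepsilon_\chi A_d(S_t[L_j])$ equals $Z(S_t)\varepsilon_\chi$ up to negligible terms. This group therefore contributes $\Phi(1)Z(S_t)$ plus a negligible sequence.

Thus $\partial(S_t)$ is negligible. But differentiating (9) shows that $\partial(S_t)$ is $c(\alpha_1^t-\alpha_0^t)$ plus a negligible sequence. For large $t$, a linear recurrent sequence has a unique expansion $\sum_\theta P_\theta(t)\theta^t$, with polynomials $P_\theta$ and nonzero $\theta$ in the algebraic closure of $K$. In a negligible sequence every $P_\theta(0)$ is zero. Here $P_{\alpha_0}(0)=-c\ne0$. This contradiction proves (10).

*Step 3: the reduction.* Choose a gadget $B$ for which $z=Z(B)$ has degree $k\ge1$; one of $H$ and $H_0$ will do. Given a gadget $I$, put $P=D(\omega)Z(U)^kZ(I)\in F[p]$. For $0\le l<k$ and $j\ge0$, equation (10) gives

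$$\int_0^1 D\big(\omega\,(U')^lU^{k-l}B^jI\big)\,dp=\int_0^1p^lz^jP\,dp.$$

The left side is a fixed $F$-linear combination of Shapley values in networks of size $O(j+|I|)$. The polynomials $p^lz^j$ include exactly one of each degree. Polynomially many queries therefore give $\int_0^1p^sP\,dp$ for all $s$ up to a known bound on $\deg P$. These moments determine $P$, as the Hilbert matrix is nonsingular. Dividing by the fixed nonzero polynomial $D(\omega)Z(U)^k$ gives $Z(I)$, and Proposition 4 applies. ∎

### 5.5 The Dichotomy

**Theorem 1.** *Fix an influence rule, and consider either all undirected or all directed networks. Either Algorithm 1 computes the Shapley value of $\nu_G$ on every network $G$, in polynomial time, or computing this value is #P-hard.*

*Proof.* If the hypothesis of Proposition 6 holds, the problem is #P-hard. Otherwise $D(\eta_{\{Z\}})=0$ for all $G$, $a$, $i$ and all non-simple $Z$.

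Let $\eta=\eta_X$, where $X$ is the set of simple maps. The right side of (7) is additive in $X$ and equals $\delta_i(\nu_G)$ for $X=\mathcal Z$. Hence $D(\eta)=\delta_i(\nu_G)$. That is, attaching $\eta$ at any node of any network preserves the profiles of that network's nodes.

Attach $\eta$ at every node of $G$ in turn. By linearity, the profile of $i$ is still $\delta_i(\nu_G)$. The targets inside each attached copy contribute zero, by Proposition 5 with the other copies expanded linearly. By (A), the targets in $G$ contribute $\delta_i(\nu^\circ_G)$. So $\delta_i(\nu_G)=\delta_i(\nu_G^\circ)$, and the theorem follows from (1) and Proposition 2. ∎

A rule can be tractable through cancellation alone. Take any rule and add five labels whose membership it ignores. If exactly one shortest path $u_5u_4u_3u_2u_1v$ carries these labels in order and starts at a member, multiply $f_v$ by $(x_{u_1}-x_{u_2})(x_{u_3}-x_{u_4})$. Otherwise multiply it by zero. Every profile now vanishes, because at least one factor of mean zero remains, however hard the original rule was. We next show that monotonicity excludes such cancellation.

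## 6. Monotone Rules

A rule is *monotone* if every payoff $f_v(C)$ is non-decreasing in $C$, on every network.

For $m,m'\in M_d$, write $m\le m'$ if $f_v[m\text{ at }a](C)\le f_v[m'\text{ at }a](C)$ for all tree networks, all $v,a$ with $\mathrm{dist}(a,v)=d$, and all $C$. Since every element arises from a tree, this preorder can be computed recursively:

- in $M_0$, it means that $\pi_\lambda(x,mn)\le\pi_\lambda(x,m'n)$ for all $\lambda$, $x$ and $n$;
- in $M_d$ with $d>0$, it means that $\mu(x,mn)\le\mu(x,m'n)$ for all message maps $\mu$ defined on $M_d$, and all $x$ and $n$.

Identifying $m$ and $m'$ whenever $m\le m'\le m$ respects products, messages and payoffs. This gives the *reduced* rule, which defines the same games.

In a reduced monotone rule, $m_d(T,C)$ is non-decreasing in $C$. Hence $\mathbf 1\le n$ and $m\le mn$ for all $m$ and $n$. The powers of $m$ therefore stabilise at an idempotent $m^\infty$, which is the signal delivered by very many copies of a branch that delivers $m$. It follows that all characters are $\{0,1\}$-valued. Also, $M_d$ has a greatest element $\top$, the product of all its elements, and $m\top=\top$.

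**Theorem 2.** *Fix a monotone influence rule, and consider the following condition on its reduced form:*

$$m_d(T,C)^\infty=\prod_{y\in C}m_d(T,\{y\})^\infty\qquad\text{for all }d,\text{ all rooted trees }T\text{ and all }C.\tag{11}$$

*This condition is decidable. If it holds, an MC-net for $\nu_G$, and hence the Shapley value, can be computed in polynomial time. If it fails, the Shapley value is #P-hard, both on undirected and on directed networks. When all edge lengths are one, hardness holds on bipartite networks.*

*Proof.* Both sides of (11) are idempotents, and $\chi(m^\infty)=\chi(m)$. So (11) holds exactly when all characters are simple. This is decidable by Proposition 1. In that case $\nu_G=\nu^\circ_G$, and Proposition 2 gives the MC-net.

Suppose that (11) fails. Say that $Y$ *dominates* $Z$ if, at $p=1/2$, we have $Y(I)\ge Z(I)$ for all gadgets $I$, with strict inequality for some. Choose a non-simple $Z$ that no non-simple map dominates.

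For a character $\chi$ of $M_d$, let $\theta_\chi=\prod_{m:\chi(m)=1}m^\infty$. Then $\psi(\theta_\chi)=1$ exactly when $\psi\ge\chi$ pointwise, and so $\theta_\chi=\sum_{\psi\ge\chi}\varepsilon_\psi$.

Now let $Z_\chi=Z$. For every $\psi>\chi$, the map $Z_\psi$ dominates $Z$, so $\psi$ is simple. The product $\bar\chi$ of all these $\psi$ is simple and is at least $\chi$. It thus differs from $\chi$ and is the least character above $\chi$. Consequently,

$$\varepsilon_\chi=\theta_\chi-\theta_{\bar\chi},\qquad \theta_\chi<\theta_{\bar\chi}.\tag{12}$$

The inequality holds because $\theta_{\bar\chi}$ is a multiple of $\theta_\chi$ and $\varepsilon_\chi\ne0$.

By (12), on any tree network $G$ every summand of

$$g=\sum_vf_v[\varepsilon_{\{Z\}}\text{ at }a]$$

is non-positive on all coalitions. As the rule is reduced, we can choose $G$, $a$ and $C$ so that one summand is negative.

Enlarge $G$ by attaching at $a$ a tree that delivers $\top$ in every $M_d$ when all its nodes are members. Such a tree is obtained by joining trees that realise each $\top$. We still have $g\le0$ and $g(C)<0$. However, $g(V(G))=0$, since (12) gives $\varepsilon_\chi\top=0$. So $\mathbb E[g]$ is negative for $0<p<1$ and zero at $p=1$.

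By (1), some player has $\delta_i(g)\ne0$. Equation (7) and Proposition 6 now give hardness. The networks used are trees with a gadget attached, and these are bipartite when all lengths are one. ∎

The rules of Section 3.2 for $g_1$ to $g_5$ satisfy (11) even without the exponents. The introductory example with $j=1$ has real synergy, since two members can deliver 5 units where each alone delivers 1. Yet any member within range delivers something, and repetition raises any positive amount to the cap. So (11) holds. For $j=0$ we obtain the case $k=2$ of the rule used in the next proof.

In the *$k$-threshold process*, the members are initially active, and in each round every node with at least $k$ active in-neighbours becomes active. Game $g_2$ counts the active nodes after one round.

**Corollary 1.** *For every fixed $k\ge2$, the Shapley value of the number of active nodes after two rounds is #P-hard on undirected bipartite networks.*

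*Proof.* Take $r=2$ and addition capped at $k$. A node sends one unit, or earns payoff one, if it is a member or its aggregate is $k$. On bipartite networks this monotone rule defines the stated game.

Let $T$ consist of a root, one feeder, and $k$ leaves feeding that node. Let $C$ be the set of leaves. For $d=0$, the left side of (11) is the count $k$ and the right side is the count $0$. These give different payoffs, so they remain distinct after reduction. ∎

On a directed network, we can also let messages follow all walks of length at most $r$. Form the network of pairs $(u,d)$ with $0\le d\le r$, with an edge from $(u,d+\ell(e))$ to $(w,d)$ for each edge labelled $e$ from $u$ to $w$. Copies inherit labels and membership, and $v$ earns the payoff of $(v,0)$. Call this the *walk version* of the game.

**Corollary 2.** *On directed networks, Theorem 2 also holds for the walk version of every monotone rule. In particular, for fixed $k,r\ge1$, the Shapley value of the number of active nodes after $r$ rounds of the $k$-threshold process is polynomial if $k=1$ or $r=1$, and #P-hard otherwise.*

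*Proof.* If (11) holds, build the MC-net for each target $(v,0)$ and identify the variables of all copies of a node. If it fails, the reduction uses oriented trees with a gadget attached. In these networks all walks between two given nodes have the same length, so the two versions coincide.

The threshold process is the walk version of the rule in Corollary 1, taken with radius $r$. For $k,r\ge2$, the same tree violates (11). For $k=1$ or $r=1$, (11) holds without the exponents. ∎

## 7. Conclusions and Future Work

For deterministic finite-state influence along shortest paths of bounded length, exact Shapley value-based centrality is either polynomial or #P-hard. One algorithm covers the tractable side. For monotone rules, a modeller can check in advance which side a proposed game falls on.

Several questions remain open. For non-monotone rules, a network on which Algorithm 1 errs certifies hardness, but we do not know whether the existence of such a network is decidable. The exponent in the running time depends on the rule, and we have not tried to minimise it. Finally, we have not classified random rules, rules of unbounded radius, or diffusion along all walks in undirected networks.

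## References

Bienvenu, M., Figueira, D., & Lafourcade, P. (2024). When is Shapley value computation a matter of counting? *Proceedings of the ACM on Management of Data, 2*(2).

Bulatov, A., & Grohe, M. (2005). The complexity of partition functions. *Theoretical Computer Science, 348*, 148–186.

Chen, W., & Teng, S.-H. (2017). Interplay between social influence and network centrality: A comparative study on Shapley centrality and single-node-influence centrality. In *WWW '17*.

Dalvi, N., & Suciu, D. (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM, 59*(6).

Dyer, M., & Greenhill, C. (2000). The complexity of counting graph homomorphisms. *Random Structures and Algorithms, 17*, 260–289.

Freedman, M., Lovász, L., & Schrijver, A. (2007). Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the American Mathematical Society, 20*, 37–51.

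Ieong, S., & Shoham, Y. (2005). Marginal contribution nets: A compact representation scheme for coalitional games. In *EC '05*, pp. 193–202.

Kempe, D., Kleinberg, J., & Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD '03*, pp. 137–146.

Livshits, E., Bertossi, L., Kimelfeld, B., & Sebag, M. (2021). The Shapley value of tuples in query answering. *Logical Methods in Computer Science, 17*(3).

Michalak, T. P., Aadithya, K. V., Szczepański, P. L., Ravindran, B., & Jennings, N. R. (2013). Efficient computation of the Shapley value for game-theoretic network centrality. *Journal of Artificial Intelligence Research, 46*, 607–650. arXiv:1402.0567.

Molinero, X., Riquelme, F., & Serna, M. (2012). Social influence as a voting system: A complexity analysis of parameters and properties. arXiv:1208.3751.

Owen, G. (1972). Multilinear extensions of games. *Management Science, 18*(5), 64–79.

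Shen, F., Gilad, A., & Roy, S. (2026). Efficient Shapley-based influence attribution in social networks. In *KDD '26*. arXiv:2605.28086.

Steinberg, B. (2016). *Representation Theory of Finite Monoids*. Springer.

Suri, N., & Narahari, Y. (2008). Determining the top-k nodes in social networks using the Shapley value. In *AAMAS '08*, pp. 1509–1512.

Szczepański, P. L., Michalak, T., & Rahwan, T. (2012). A new approach to betweenness centrality based on the Shapley value. In *AAMAS '12*, pp. 239–246.

Tarkowski, M. K., Szczepański, P. L., Michalak, T. P., Harrenstein, P., & Wooldridge, M. (2018). Efficient computation of semivalues for game-theoretic network centrality. *Journal of Artificial Intelligence Research, 63*, 145–189.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing, 8*(3), 410–421.
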